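\documentclass[10pt]{article}

\usepackage[hmargin=32mm,vmargin=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\euc}[1]{\mathbb{E}_{#1}}
\newcommand{\oproj}[1]{\mathbb{T}_{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ybar}{\overline{\mathbf{y}}}

\title{Tight exponents for the outer approximation \\
algorithm in multiobjective linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The outer approximation algorithm solves a multiobjective linear program
by cutting a polytope with one half-space after another. We determine how
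its cost depends on the size of these intermediate polytopes. Fix
$r\geq0$, and suppose that each of them has at most $S$ faces of dimension
at most $r$. We show that the algorithm can be run in time
$S^{1+1/(r+1)}$, multiplied by a fixed polynomial in the encoding length
of the program and its cuts. Assuming the strong exponential time
hypothesis, we prove that every one of these exponents is optimal for the
version that selects a farthest vertex and cuts along a facet: no smaller
exponent is valid for all fixed numbers of objectives, even if we use an
entirely different algorithm. The true exponent is therefore $2$ in the
number of vertices, and $3/2$ in the number of edges. Under the same
hypothesis, one step of the double description method needs essentially
quadratic time even when its output is small, as does computing the graph
of a polytope from its vertex--facet incidences.
\end{abstract}

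\section{Introduction}\label{s-intro}

A multiobjective linear program asks us to maximise $p$ linear functions
at once over a polytope. Its solution is a list of \emph{efficient extreme
outcomes}, and a standard way to find this list is Benson's \emph{outer
approximation algorithm} \cite{benson}. Burton and Ozlen \cite{bo} recast
this algorithm in oriented projective geometry. In their version we start
with a simplex $Q_0$ and cut it repeatedly, producing projective polytopes
$Q_0\supseteq Q_1\supseteq\ldots$ that end at a target $T^\leq$. Apart from
$p$ points at infinity, the vertices of $T^\leq$ are exactly the outcomes
that we want.

Each cut is one step of the \emph{double description method}
\cite{motzkin,fp}, and must find every edge of $Q_i$ that crosses a
hyperplane. For a polytope with $V$ vertices, Burton and Ozlen do this in
time cubic in $V$ \cite[Section~5.3]{bo}, which is one of their main
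reasons for keeping $V$ small. The algebraic adjacency test \cite{fp}
lowers the exponent to two. There are many further refinements, including
adjacency lists \cite{chj}, bit pattern trees \cite{ts} and faster tests
for simple polytopes \cite{burton}. To our knowledge none of these is
subquadratic for general polytopes, even when the cut creates few vertices.

Existing lower bounds do not tell us whether such an improvement is
possible:
\begin{itemize}
\item Avis, Bremner and Seidel \cite{abs} and Bremner \cite{bremner} show
that the intermediate polytopes of an incremental algorithm can be far
larger than the final one. This concerns the \emph{size} of these
polytopes, and leaves open the cost of computing them when they are small.
\item Khachiyan et al.\ \cite{kbbeg} show that listing the vertices of an
unbounded polyhedron is NP-hard. Their measure of output ignores the
extreme directions, of which there can be exponentially many. In oriented
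projective geometry these directions are vertices, and are counted in $V$.
\end{itemize}
Likewise, the output-sensitive bounds of B\"okler and Mutzel \cite{bm} for
a fixed number of objectives control the intermediate polytopes by
worst-case estimates, and so their exponents grow with $p$.

In this paper we find the exact exponent that relates the size of the
intermediate polytopes to the running time. We do this for a whole
hierarchy of measures of size. Let $S_r$ be the largest number of faces of
dimension at most $r$ in any $Q_i$, and let $L$ be the encoding length of
the program together with the facets of $T^\leq$. To make the sequence
$Q_0,Q_1,\ldots$ definite, we use the version of the algorithm that
selects a farthest vertex and cuts along a facet. For every fixed $r\geq0$
we prove the following (Theorems~\ref{t-upper} and~\ref{t-lower}).
\begin{itemize}
\item The algorithm can be run in time $S_r^{1+1/(r+1)}L^{O(1)}$, for any
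number of objectives and with no assumption of non-degeneracy.
\item Assume the strong exponential time hypothesis (SETH). Then for all
constants $\epsilon>0$ and $c$ there is a fixed $p$ such that \emph{no}
algorithm solves all programs with $p$ objectives in time
$O(S_r^{1+1/(r+1)-\epsilon}L^c)$.
\end{itemize}
Thus the exponent is $2$ if we count vertices, $3/2$ if we also count
edges, $4/3$ if we also count polygons, and so on. For $r=0$ the upper
bound is the classical one. Since we allow a polynomial factor in $L$,
these results are of interest when the polytopes have many more vertices
than facets.

The same construction gives lower bounds for a single polytope
(Theorem~\ref{t-single}). Suppose that we know all of its vertices, all of
its facets and all incidences between them. Under SETH, and in
sufficiently high fixed dimension, we still need nearly quadratic time to
intersect it with one half-space or to list its edges, even when the
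answer has nearly linear size. In this sense it is optimal to test all
pairs of vertices.

The upper bound rests on a Kruskal--Katona type inequality for faces. The
lower bound requires more work. We must hide the solutions of a hard
search problem among the faces of a polytope, without allowing the much
more numerous \emph{partial} solutions to appear as facets or as faces of
low dimension. We must then arrange for the algorithm to reach this
polytope without passing through a large one.

Section~\ref{s-prelim} fixes our terminology. Section~\ref{s-layer}
introduces layered cones, and shows that the algorithm can be made to
build any such cone. In Section~\ref{s-hard} we encode constraint
satisfaction problems as layered cones and count their faces.
Section~\ref{s-outer} gives the new implementation and the matching lower
bounds, and Section~\ref{s-conc} discusses the scope of these results.

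\section{Preliminaries}\label{s-prelim}

We refer to Ziegler \cite{ziegler} for polyhedra, and we follow the
notation of \cite{bo}. All numerical input is rational. In signed
homogeneous coordinates, a \emph{projective polytope} in the oriented
projective space $\oproj{d}$ is a pointed polyhedral cone in $\R^{d+1}$.
Its $j$-dimensional faces, or \emph{$j$-faces}, are the
$(j+1)$-dimensional faces of this cone. The \emph{$r$-skeleton} of a
polytope is the set of its non-empty faces of dimension at most $r$.

Given a list of half-spaces that defines a projective polytope, we store a
face $G$ by its \emph{tight set}: the half-spaces whose bounding
hyperplanes contain $G$. The dimension of $G$ is $d$ minus the rank of
this set. The tight set of the smallest face containing both $G$ and $G'$
is the intersection of their tight sets.

\begin{lemma}\label{l-cut}
Let $P$ be a polyhedron or a projective polytope, and let $H$ be a
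half-space with bounding hyperplane $\partial H$. Every non-empty face of
$P\cap H$ of dimension at most $r$ equals $G\cap H$ or $G\cap\partial H$,
for some face $G$ of $P$ with $\dim G\leq r+1$.
\end{lemma}

\begin{proof}
Let $G$ be the smallest face of $P$ containing the given face. The given
face is then $G\cap H$ or $G\cap\partial H$. It meets the relative interior
of $G$, and so it has dimension at least $\dim G-1$.
\end{proof}

A \emph{multiobjective linear program} maximises $C\mathbf{x}\in\euc{p}$
over a non-empty polytope $X$. Its outcome set is $Y^==CX$, and we put
$Y^\leq=Y^=-\R_+^p$. The projective polytope $T^\leq\subseteq\oproj{p}$ is
obtained from $Y^\leq$ by adding a simplex at infinity. The vertices of
$Y^\leq$ are the efficient extreme outcomes \cite[Section~4.2]{bo}. We write
$\mathbf{y}^{\max}$ and $\mathbf{y}^{\min}$ for the coordinatewise maximum
and minimum of $Y^=$.

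The algorithm of \cite[Section~5.2]{bo} fixes an interior point $\ybar$ of
$Y^\leq$, and starts from the simplex $Q_0$ whose Euclidean part is
$\mathbf{y}^{\max}-\R_+^p$. It repeats the following steps until
$Q_i=T^\leq$.
\begin{enumerate}[Step 1.]
\item Select a Euclidean vertex $\mathbf{v}$ of $Q_i$ outside $Y^\leq$.
\item Find the boundary point $\mathbf{x}$ of $Y^\leq$ on the segment
$[\mathbf{v},\ybar]$.
\item Select a half-space $H$ that supports $T^\leq$ at $\mathbf{x}$.
\item Compute the vertices of $Q_{i+1}=Q_i\cap H$.
\end{enumerate}

\begin{defn}\label{d-run}
A run of this algorithm is \emph{standard} if
$\ybar=\mathbf{y}^{\min}-\one$, if Step~1 always selects a vertex farthest
from $Y^\leq$ in the maximum norm, and if the half-space in Step~3 always
defines a facet of $T^\leq$. Ties may be broken in any way.

For such a run, $S_r$ denotes the largest size of the $r$-skeleton of any
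$Q_i$. We write $L$ for the combined encoding length of the program and the
facets of $T^\leq$, and we put $\theta_r=1+1/(r+1)$.
\end{defn}

Our lower bounds assume the \emph{strong exponential time hypothesis}
\cite{ip}: for every $\delta>0$ there is some $q$ for which $q$-SAT on $N$
variables cannot be solved in time $O(2^{(1-\delta)N})$.

\section{Layered cones}\label{s-layer}

The polytopes $Q_i$ are rather special, since they share a simplex facet
at infinity and the order of their cuts is dictated by geometry. In this
section we free ourselves from both restrictions. We show that any system
of inequalities that bounds each variable below in terms of earlier
variables can be simulated by a standard run.

For a pointed cone $K$ and a finite non-empty set $\cL$ of linear forms,
we write
\[
K[\cL]=\{(\mathbf{x},\xi)\mid \mathbf{x}\in K,\
\xi\geq\ell(\mathbf{x})\text{ for all }\ell\in\cL\}.
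\]
This is again a pointed cone. Let $F_j(K)$ be the number of non-empty faces
of $K$ of dimension at most $j$. Each of these is the smallest face
containing some set of at most $j$ extreme rays. Therefore, if $K$ has $M$
extreme rays,
\begin{equation}\label{e-rays}
F_j(K)\leq(M+1)^j.
\end{equation}

\begin{lemma}\label{l-epi}
If the affine hull of $\cL$ has dimension at most $d$, then
$F_j(K[\cL])\leq(|\cL|+1)^{d+1}F_{j+d}(K)$.
\end{lemma}

\begin{proof}
Take a point $(\mathbf{x},\xi)$ in the relative interior of a face $\Phi$
of $K[\cL]$. Let $G$ be the smallest face of $K$ containing $\mathbf{x}$,
and choose an affine basis of the forms $\ell\in\cL$ with
$\ell(\mathbf{x})=\xi$. This basis has between $0$ and $d+1$ members. The
span of $\Phi$ is the subspace of $(\operatorname{span}G)\times\R$ on which
the corresponding equations hold. So $G$ and the basis determine $\Phi$,
and $\dim\Phi\geq\dim G-d$.
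\end{proof}

\begin{defn}\label{d-layer}
A \emph{layered system} in the variables $\xi_1,\ldots,\xi_p$ consists of
finite non-empty sets $\cL_1,\ldots,\cL_p$, where $\cL_i$ contains linear
forms in $\xi_1,\ldots,\xi_{i-1}$. Its inequalities are $\xi_i\geq\ell$ for
$\ell\in\cL_i$. Put $K_0=\{0\}$ and $K_i=K_{i-1}[\cL_i]$. The \emph{partial
cones} of the system are the cones $K_{i-1}[\cL']$ with $1\leq i\leq p$
and $\emptyset\neq\cL'\subseteq\cL_i$.
\end{defn}

We simulate each layer by cutting off a single vertex with a family of
nearly parallel hyperplanes. The vertex that we cut was created by the
previous layer, and each layer works on a much smaller scale than the
last.

\begin{theorem}\label{t-realise}
Fix $p\geq2$ and $r\geq0$. Consider a layered system with $p$ variables and
$m$ inequalities, whose coefficients have at most $B$ bits each. In time
$O((mB)^{c_0})$, where $c_0$ is an absolute constant, we can construct a
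multiobjective linear program with $p$ objectives and $L=O((mB)^{c_0})$,
together with affine coordinates
$\boldsymbol{\xi}=(\xi_1,\ldots,\xi_p)$ on $\euc{p}$, such that:
\begin{enumerate}[(i)]
\item if every partial cone has $F_{r+1}\leq W$, then every standard run
has $S_r=O(W)$;
\item every extreme ray of $K_p$, other than the $\xi_p$ axis, contains a
non-zero point $\boldsymbol{\xi}(\mathbf{y})$ where $\mathbf{y}$ is an
efficient extreme outcome.
\end{enumerate}
The constants hidden by $O(\cdot)$ depend only on $p$.
\end{theorem}

\begin{proof}
All distances are in the maximum norm. Put $b_j=-y_j$ and
$\ybar=-2\cdot\one$. We define the affine functions $\xi_i$ one at a time,
and we let $Y_i\subseteq\euc{p}$ be the polyhedron given by
$b_1,\ldots,b_p\geq0$ and the inequalities of the first $i$ layers. For
$\cL'\subseteq\cL_{i+1}$, possibly empty, we write $Y_i(\cL')$ for the
result of adding to $Y_i$ the inequalities from $\cL'$.

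\medskip\noindent
\emph{The construction.}
We maintain the following property: the functions
$\xi_1,\ldots,\xi_i,b_{i+1},\ldots,b_p$ form an affine coordinate system,
and $b_1,\ldots,b_i$ are positive at its origin $\mathbf{w}_i$. In these
coordinates let $N_i=K_i\times\R_+^{p-i}$, so that
$Y_i=N_i\cap\{b_1,\ldots,b_i\geq0\}$. We begin with
$\mathbf{w}_0=\mathbf{0}$.

To pass from $i$ to $i+1$, pick one form $\ell_j\in\cL_j$ for each
$j\leq i$, and put
\[
h=\sum_{j\leq i}(\xi_j-\ell_j)+\sum_{j>i}b_j .
\]
This is positive on $N_i\setminus\{\mathbf{w}_i\}$. Choose $\eta>0$ so that
$h-\eta\ell\geq h/2$ on $N_i$ for all $\ell\in\cL_{i+1}$. For a small
$\rho>0$, define
\[
\xi_{i+1}=(h-\rho)/\eta,\qquad U_i=N_i\cap\{h\leq2\rho\}.
\]
Replacing $b_{i+1}$ with $\xi_{i+1}$ gives a new coordinate system. Its
origin $\mathbf{w}_{i+1}\in U_i$ is the point with $b_{i+1}=\rho$ on the
$b_{i+1}$ axis of $N_i$. Since $p\geq2$, this point is not interior to
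$N_i$. The inequality $\xi_{i+1}\geq\ell$ reads $h-\eta\ell\geq\rho$, and
so it is strict at all points of $N_i\setminus U_i$. In particular each
layer removes only a bounded set, and every $Y_i(\cL')$ has recession cone
$-\R_+^p$.

We choose $\rho$ so that $U_i$ lies within distance $\varepsilon_i$ of
$\mathbf{w}_i$. Here $\varepsilon_0=1/8$, and for $i\geq1$ we choose
$0<\varepsilon_i\leq\varepsilon_{i-1}/2$ so small that:
\begin{enumerate}[(a)]
\item $b_1,\ldots,b_i$ are positive within distance $\varepsilon_i$ of
$\mathbf{w}_i$;
\item for every $\cL'\subseteq\cL_i$, every vertex $\mathbf{v}\notin Y_i$
of $Y_{i-1}(\cL')$ is at distance more than $5\varepsilon_i$ from $Y_i$;
\item for every such $\mathbf{v}$, the boundary point $\mathbf{x}$ of $Y_i$
on $[\mathbf{v},\ybar]$ is at distance more than $5\varepsilon_i$ from
$\mathbf{w}_i$.
\end{enumerate}
Condition (a) maintains our property. The distances in (c) are positive,
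because $\mathbf{x}$ is interior to $Y_{i-1}(\cL')$ and $\mathbf{w}_i$ is
not.

Suppose that all coefficients of the layered system and of the
construction so far have at most $B'$ bits. Since the dimension is fixed,
Cramer's rule shows that all the vertices, crossing points and distances
above have $O(B')$ bits, uniformly in $\cL'$. So we may take
$\varepsilon_i$, $\eta$ and $\rho$ to be $2^{-aB'}$ for suitable constants
$a$, without examining any subsets $\cL'$. After $p$ layers every
coefficient has $O(B)$ bits.

Because the $\varepsilon_i$ decrease geometrically,
\begin{equation}\label{e-near}
Y_i\setminus Y_p\text{ lies within distance }2\varepsilon_i
\text{ of }\mathbf{w}_i .
\end{equation}
In particular $Y_p$ agrees with $-\R_+^p$ beyond distance $1/4$ from the
origin. Our program is to maximise $\mathbf{y}$ over
$Y_p\cap\{\mathbf{y}\geq-\one\}$; slack variables put this into standard
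form if desired. It has $Y^\leq=Y_p$, $\mathbf{y}^{\max}=\mathbf{0}$ and
$\mathbf{y}^{\min}-\one=\ybar$, and it satisfies the stated bounds on time
and length.

\medskip\noindent
\emph{The run.}
We claim that the Euclidean part of each polytope in a standard run has
the form $Y_{i-1}(\cL')$. This holds at the start. Suppose that it holds
for the current polyhedron $Q\neq Y_p$. By increasing $i$ if necessary, we
may assume that $Q\neq Y_i$, so that $Q$ has a vertex outside $Y_i$.

By (\ref{e-near}), every point of $Y_i$ is within distance
$5\varepsilon_i$ of $Y_p$: if it is not in $Y_p$ already, subtract
$5\varepsilon_i\one$. So by (b), the farthest vertex $\mathbf{v}$ lies
outside $Y_i$. By (c) and (\ref{e-near}), the polyhedra $Y_i$ and $Y_p$
agree near the corresponding point $\mathbf{x}$, which is therefore the
point found in Step~2. Since $\mathbf{x}$ is interior to $Q$, every facet
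of $Y_p$ through $\mathbf{x}$ comes from $\cL_i$. This proves the claim.

\medskip\noindent
\emph{The faces.}
Consider a face of $Y_{i-1}(\cL')$ of dimension at most $r$. If no
inequality from $\cL'$ is tight on the whole face, then it is determined
by a face of $Y_{i-1}$ of the same dimension. Otherwise it lies in
$U_{i-1}$, where $b_1,\ldots,b_{i-1}$ are positive, and so it is a face of
\[
\bigl(K_{i-1}[\cL']\times\R_+^{p-i}\bigr)\cap\{b_i\geq0\}.
\]
By Lemma~\ref{l-cut} there are at most $2^{p+1}W$ faces of this second
kind. Summing over the layers, and adding the faces of $Y_0$ and the faces
at infinity, we obtain (i).

Finally, some inequality from $\cL_p$ is tight along any extreme ray of
$K_p$ other than the $\xi_p$ axis. The part of this ray with $b_p\geq0$
therefore lies in the bounded set $U_{p-1}$. It is an edge of $Y_p$ that
starts at $\mathbf{w}_p$, and its other endpoint is the vertex required
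for (ii).
\end{proof}

\section{Cones with a hidden face}\label{s-hard}

We now build the layered system that we need. Fix integers $r\geq0$ and
$\kappa\geq q\geq2$, and put $k=(r+2)\kappa$. Our input is a
\emph{constraint satisfaction problem} with $k$ variables, each taking a
value in $\{1,\ldots,n\}$. For every set $e$ of $q$ variables, called a
\emph{scope}, we are given a list of forbidden assignments to $e$. A
\emph{solution} is an assignment to all $k$ variables that is not forbidden
on any scope.

Throughout this section, constants hidden by $O(\cdot)$ may depend on $q$,
$r$ and $\kappa$. We write $x\lesssim y$ if $x=O(n^b y)$ for an exponent
$b$ that depends on $q$ and $r$ but \emph{not on $\kappa$}. Eventually we
will make $\kappa$ so large that such factors are negligible.

Divide the variables into $r+2$ \emph{groups} of size $\kappa$. Our aim is
a cone in which assignments to a group appear as extreme rays, and in which
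$r+2$ such rays, one from each group, span a face of low dimension only if
they combine to form a solution.

\subsection{Definitions and general results}

A \emph{dial} is a copy of $\R_+^2$, divided into $2n$ closed
\emph{sectors} by the vectors $\mathbf{d}_j=(j,2n-j)$ for $0\leq j\leq2n$.
The two sectors beside $\mathbf{d}_{2a-1}$ have \emph{value} $a$. A point
in one of these sectors can be written as
\[
\mathbf{z}=s\,\mathbf{d}_{2a-1}+t\,\mathbf{d}_{2a-1\pm1}
\qquad\text{with } s,t\geq0 .
\]
For such a point we put $s^a(\mathbf{z})=s$, and $s^{a'}(\mathbf{z})=0$ for
$a'\neq a$. Each $s^a$ is continuous on the dial and linear on every
sector, and at any point at most one of these functions is positive.

A \emph{slot} is a pair $o=(v,e)$, where $e$ is a scope and $v\in e$. Let
$\mathcal{O}$ be the set of all slots, and let $\mathcal{O}_g$ contain
those whose variable $v$ is in group $g$. We take one dial $\mathbf{z}_v$
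for each variable and one dial $\mathbf{z}_o$ for each slot. The product of
all these dials is an orthant $Z$.

\begin{defn}\label{d-omega}
Write $s_v=\sum_a s^a(\mathbf{z}_v)$ and $s_o=\sum_a s^a(\mathbf{z}_o)$.
For each scope $e$ and each slot $o=(v,e)$, define the following continuous
non-negative functions on $Z$:
\begin{align*}
c_e&=\sum_{\mathbf{a}\text{ forbidden on }e}\ \min_{v'\in e}
s^{a_{v'}}(\mathbf{z}_{(v',e)}),\\
u_o&=s_o-c_e,\\
\omega_o&=\sum_{a=1}^n
\min\{s^a(\mathbf{z}_v),\ s^a(\mathbf{z}_o),\ u_o\}.
\end{align*}
A \emph{witness} is a point of $Z$ at which every $\omega_o$ is positive.
\end{defn}

\begin{lemma}\label{l-sound}
If there is a witness then there is a solution.
\end{lemma}

\begin{proof}
At a witness, each variable $v$ has a unique value $a_v$ with
$s^{a_v}(\mathbf{z}_v)>0$, and $s^{a_v}$ is also positive on the dial of
every slot $(v,e)$. If these values were forbidden on $e$, then $c_e$ would
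be the minimum of $s_{(v,e)}$ over $v\in e$. Some slot $o$ would then have
$u_o=0$, and hence $\omega_o=0$.
\end{proof}

We divide $Z$ into \emph{cells}, on each of which all of these functions
are linear. A cell is specified by three rounds of choices.
\begin{enumerate}[(1)]
\item Choose a sector of every dial. This gives an orthant, with two
coordinates $s,t$ for each dial.
\item For every scope $e$ whose slots have sectors with forbidden values,
choose a slot $(v,e)$ at which $s_{(v,e)}$ is smallest, so that
$u_{(v,e)}=0$. We again have an orthant: the $q$ coordinates $s_{(v',e)}$
are replaced by $c_e$ and the other $q-1$ functions $u_{(v',e)}$. For all
remaining scopes we have $c_e=0$ and $u_o=s_o$.
\item Call a slot $o=(v,e)$ \emph{live} if it was not chosen in round~(2),
and if the sectors of $\mathbf{z}_o$ and $\mathbf{z}_v$ have the same
value. For every live slot, choose either $u_o\leq s_v$ or $u_o\geq s_v$.
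\end{enumerate}
On the resulting cell we have $\omega_o=\min\{u_o,s_v\}$ if $o$ is live,
and $\omega_o=0$ otherwise.

The inequalities in round~(3) never link two different variables.
Therefore each cell is a product
\begin{equation}\label{e-cell}
A=A_0\times A_1\times\cdots\times A_k .
\end{equation}
For $v\geq1$, the cone $A_v$ has coordinates $s_v$ and $u_o$ for the live
slots $o=(v,e)$. The factor $A_0$ is an orthant in all the remaining
coordinates. The function $\omega_{(v,e)}$ depends only on the factor
$A_v$.

We regard each factor as a subset of $Z$ by setting the other coordinates
to zero. At a point of $A_v$, only the dials of $v$ and its live slots can
be non-zero, and these are all multiples of one vector
$\mathbf{d}_{2a-1}$. So as $A$ ranges over all cells, \emph{only $O(n)$
different cones $A_v$ occur}. An extreme ray of $A_0$ is given either by
one vector $\mathbf{d}_j$ on one dial, or by one forbidden assignment on
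one scope. So only $O(n^q)$ such rays occur.

The \emph{local cells} of a slot $o=(v,e)$ are the regions of $Z$ obtained
by making just those choices that concern $o$. These are the sectors of
the $q+1$ dials $\mathbf{z}_v$ and $\mathbf{z}_{(v',e)}$ with $v'\in e$, the
choice for $e$ in round~(2), and the choice for $o$ in round~(3). Each slot
has $O(n^{q+1})$ local cells, and each cell is an intersection of local
cells, one for every slot.

\begin{lemma}\label{l-convex}
For each slot $o$ there is a function $\phi_o$ of these $q+1$ dials such
that both $\phi_o$ and $\phi_o-\omega_o$ are convex on $Z$, and such that
the maximal domains of linearity of each are exactly the local cells of
$o$. Their linear pieces have coefficients of $O(\log n)$ bits.
\end{lemma}

\begin{proof}
Let $o=(v,e)$, let $\beta$ be the sum of $|\det(\mathbf{z},\mathbf{d}_j)|$
over $0<j<2n$ and over the $q+1$ dials $\mathbf{z}$, and put
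\[
\phi_o=100\beta-10c_e-\omega_o .
\]
Both $\phi_o$ and $\phi_o-\omega_o$ are continuous, and linear on each
local cell. It suffices to show that they are strictly convex across each
wall between two local cells. Since
$|\det(\mathbf{d}_j,\mathbf{d}_{j+1})|=2n$, the gradient of the coordinate
$s$ on a sector has Euclidean length between $1/\sqrt2$ and $1$. So the
gradients of $c_e$ and $\omega_o$ have lengths at most $1$ and $2$
respectively.
\begin{itemize}
\item Across a wall from round~(1), the convex term $100\beta$ changes its
gradient by at least $200$. The other terms change theirs by at most $28$
in total.
\item Across a wall from round~(2), $\beta$ is linear. The term $-10c_e$ is
convex and changes its gradient by at least $10$, and the multiple of
$\omega_o$ changes its gradient by at most $8$.
\item Across a wall from round~(3), both $\beta$ and $c_e$ are linear, and
$-\omega_o$ is strictly convex.\qedhere
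\end{itemize}
\end{proof}

\subsection{The layered system}

Put $R=2r+3$ and $\phi=R\sum_{o\in\mathcal{O}}\phi_o$. We would like to use
the epigraphs of the convex functions
$\phi-R\min_{j\in\mathcal{O}_g}\omega_j$, which detect assignments to whole
groups. These have far too many facets. We therefore give each summand
$\phi_o$ its own variable, with a \emph{separate copy for every $j$}. As we
see below, this separation keeps assignments to parts of a group from
becoming extreme rays of the finished cone.

\begin{defn}\label{d-system}
Our layered system has the following variables and inequalities, in order.
\begin{enumerate}[(I)]
\item The coordinates of $\mathbf{z}\in Z$, each of which is non-negative.
\item Variables $x_{j,o,h}$ for $j,o\in\mathcal{O}$ and $1\leq h\leq R$. We
require $x_{j,o,h}\geq\phi_o(\mathbf{z})$ if $o\neq j$, and
$x_{j,j,h}\geq\phi_j(\mathbf{z})-\omega_j(\mathbf{z})$. By
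Lemma~\ref{l-convex}, each requirement amounts to one linear inequality for
each local cell of $o$.
\item Variables $\gamma_g$ for $1\leq g\leq r+2$, with
$\gamma_g\geq\sum_{o,h}x_{j,o,h}$ for every $j\in\mathcal{O}_g$.
\item One variable $\tau$, with $\tau\geq\lambda_g$ for
$1\leq g\leq r+2$. Here $\lambda_g$ is the sum of the coordinates of the
dials $\mathbf{z}_v$ over all variables $v$ in group $g$.
\end{enumerate}
We write $K$ for the cone defined by (I)--(III), and $K^+$ for the cone
defined by (I)--(IV). A point whose $\mathbf{z}$ part is a witness is also
called a witness.
\end{defn}

The number of variables depends only on $q$, $r$ and $\kappa$. There are
$O(n^{q+1})$ inequalities, and they can be written down in time
$\lesssim1$.

To analyse this system we work over one cell at a time. Let
$\delta_{j,o,h}\geq0$ be the difference between $x_{j,o,h}$ and its lower
bound in (II), and put
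\[
\Delta_j=\sum_{o,h}\delta_{j,o,h},\qquad
\sigma_g=\gamma_g-\phi(\mathbf{z}).
\]
Replacing $(\mathbf{z},x,\gamma)$ with $(\mathbf{z},\delta,\sigma)$ is a
bijection that is linear over each cell. It turns (III) into
\begin{equation}\label{e-gate}
\sigma_g\geq\Delta_j-R\,\omega_j(\mathbf{z})
\qquad(j\in\mathcal{O}_g).
\end{equation}
Let $K_A$ denote the part of $K$ with $\mathbf{z}$ in the cell $A$. From
(\ref{e-cell}) and (\ref{e-gate}) we obtain
\begin{equation}\label{e-product}
K_A\cong A_0\times\Gamma_1\times\cdots\times\Gamma_{r+2}.
\end{equation}
Here $\Gamma_g$ involves the factors $A_v$ for $v$ in group $g$, the
coordinates $\delta_{j,o,h}\geq0$ for $j\in\mathcal{O}_g$, and $\sigma_g$,
subject to (\ref{e-gate}). It is a pointed cone with $O(1)$ inequalities,
and so it has $O(1)$ extreme rays. As $A$ varies, only $O(n^\kappa)$
different cones $\Gamma_g$ occur.

\begin{lemma}\label{l-rays}
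Call an extreme ray of $\Gamma_g$ \emph{full} if $\omega_j$ is positive on
it for every $j\in\mathcal{O}_g$. Over all cells and all factors in
(\ref{e-product}), there are only $O(n^q)$ extreme rays that are not full.
\end{lemma}

\begin{proof}
We have already counted the rays of $A_0$. Let
$(\mathbf{z},\delta,\sigma_g)$ span an extreme ray of $\Gamma_g$.
\begin{itemize}
\item If $\sigma_g<0$, then the ray is full by (\ref{e-gate}).
\item If $\sigma_g=0$, then (\ref{e-gate}) says that
$\Delta_j\leq R\omega_j$ for each $j$. For each variable $v$ in the group,
take the $A_v$ component of $\mathbf{z}$ together with those
$\delta_{j,o,h}$ for which $j$ is a slot of $v$. This splits our point into
summands that all lie in $\Gamma_g$, and so only one of them is non-zero.
\item If $\sigma_g>0$, choose $0\leq\delta'\leq\delta$ whose sums are
$\Delta'_j=\min\{\Delta_j,\sigma_g\}$. Both
$(\mathbf{0},\delta',\sigma_g)$ and $(\mathbf{z},\delta-\delta',0)$ lie in
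$\Gamma_g$, and so $\mathbf{z}=\mathbf{0}$.
\end{itemize}
Hence a ray that is not full lies in a face of $\Gamma_g$ on which
$\mathbf{z}\in A_v$ for a single variable $v$. This face is determined by
$A_v$. There are $O(n)$ such faces in all, each with $O(1)$ extreme rays.
\end{proof}

The next result is the reason for taking $R$ copies of each variable in
(II).

\begin{lemma}\label{l-onecell}
Every face of $K$ of dimension at most $2r+2$ lies in $K_A$ for some cell
$A$.
\end{lemma}

\begin{proof}
Take a point in the relative interior of the face, and let $A$ be a cell
containing its $\mathbf{z}$ part.

Suppose that for some slot $o$ this point has $\delta_{j,o,h}>0$ for all
$j$ and $h$. Fix $h$, and add the same small amount to $x_{j,o,h}$ for
every $j$ and to $\gamma_g$ for every $g$. The point stays in $K$, whether
this amount is positive or negative. This gives $R=2r+3$ independent
directions within the face, which is impossible.

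So for every $o$, some $\delta_{j,o,h}$ vanishes at our point. Consider the
inequality for $x_{j,o,h}$ that comes from the local cell of $o$ containing
$A$. It is tight at our point, and therefore on the whole face. By
Lemma~\ref{l-convex}, it can only be tight when $\mathbf{z}$ lies in that
local cell. As this holds for every $o$, we have $\mathbf{z}\in A$
throughout the face.
\end{proof}

\subsection{The complexity of $K$ and $K^+$}

\begin{lemma}\label{l-list}
Every partial cone whose last variable is one of the $\gamma_g$ has
$O(n^\kappa)$ extreme rays. The extreme rays of $K$ can be listed in time
$\lesssim n^\kappa$.
\end{lemma}

\begin{proof}
Over each cell, such a partial cone is a product as in (\ref{e-product}),
with two changes. The factor for the last variable uses only a non-empty
subset of the inequalities (\ref{e-gate}), and the factors for later groups
have neither these inequalities nor a coordinate $\sigma_g$. There are
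still $O(n^\kappa)$ possible factors for each group, with $O(1)$ extreme
rays each. Every extreme ray of the partial cone lies over some cell, and
is then an extreme ray of one factor. Since $\kappa\geq q$, this gives the
first claim.

For $K$, we generate the possible rays of $A_0$ and the rays of all
possible cones $\Gamma_g$. We keep those that satisfy (I)--(III) and are
extreme in $K$, which we check by a rank computation.
\end{proof}

\begin{theorem}\label{t-no}
If the constraint satisfaction problem has no solution, then
$F_{2r+2}(K)\lesssim n^{(r+1)\kappa}$, and every partial cone of the
layered system has $F_{r+1}\lesssim n^{(r+1)\kappa}$.
\end{theorem}

\begin{proof}
A face of $K$ of dimension at most $2r+2$ is determined by at most $2r+2$
of its extreme rays. By Lemma~\ref{l-onecell}, these are all extreme rays
of factors of a single cone $K_A$. They cannot include a full ray from each
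of the $r+2$ groups: the functions $\omega_j$ are linear and non-negative
on $A$, so the sum of such rays would be a witness, contradicting
Lemma~\ref{l-sound}.

For each of the at most $r+1$ groups that do contribute full rays, all of
these rays belong to the same cone $\Gamma_g$, and so there are
$O(n^\kappa)$ ways to choose them. By Lemma~\ref{l-rays} there are
$O(n^{q(2r+2)})$ ways to choose the other rays. This proves the first
claim.

We now consider the partial cones, according to the type of their last
variable.
\begin{enumerate}[(I)]
\item The cone is an orthant of constant dimension.
\item Write the cone as $K'[\cL']$. Over each cell $A$, the cone $K'$ is
the product of $A$ with an orthant of coordinates $\delta_{j,o,h}$. So $K'$
has $O(n^q)$ extreme rays. The set $\cL'$ has $O(n^{q+1})$ members, which
between them involve only $2q+2$ coordinates. Lemma~\ref{l-epi} with
$d=2q+2$ and (\ref{e-rays}) now give $F_{r+1}\lesssim1$.
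\item Apply Lemma~\ref{l-list} and (\ref{e-rays}).
\item The cone is $K[\cL']$ with $|\cL'|\leq r+2$. Apply Lemma~\ref{l-epi}
with $d=r+1$, and use the first claim.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{t-yes}
Suppose that the constraint satisfaction problem has a solution. Then $K$
has a face of dimension $r+2$, generated by vectors
$\mathbf{v}_1,\ldots,\mathbf{v}_{r+2}$ with $\lambda_g(\mathbf{v}_g)=1$ and
$\lambda_g(\mathbf{v}_{g'})=0$ for $g\neq g'$, whose relative interior
consists of witnesses. Moreover, $K^+$ has an extreme ray spanned by a
witness.
\end{theorem}

\begin{proof}
Let $\mathbf{a}$ be a solution. Choose a cell $A$ in which the dials of
each variable $v$ and of all its slots have sectors of value $a_v$. No
choices arise in round~(2), and every slot is live.

In (II), make tight all of the inequalities that come from the local cells
containing $A$. By Lemma~\ref{l-convex}, the resulting face of $K$ is
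$\{\mathbf{z}\in A,\ \delta=0\}$. By (\ref{e-product}), it is the product
of $A_0$ and the cones $\Gamma_g\cap\{\delta=0\}$.

The $g$th of these cones contains a point with $\sigma_g<0$, obtained by
setting all of its coordinates $s_v$ and $u_o$ equal to $1$ and
$\sigma_g=-R$. So it has an extreme ray with $\sigma_g<0$, which must be
full. On this ray $\lambda_g$ is positive, and $\lambda_{g'}$ is zero for
$g'\neq g$. Let $\mathbf{v}_g$ be its point with $\lambda_g=1$.

Extreme rays taken from different factors of a product generate a face.
Thus $\mathbf{v}_1,\ldots,\mathbf{v}_{r+2}$ generate a face of $K$, and
all of their positive combinations are witnesses. Finally, restrict $K^+$
to this face and make all of the inequalities (IV) tight. What remains is
the single ray through $(\sum_g\mathbf{v}_g,\,1)$.
\end{proof}

\section{The outer approximation algorithm}\label{s-outer}

In Section~\ref{s-new} we give an implementation that attains the exponent
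$\theta_r$. In Sections~\ref{s-time} and~\ref{s-single} we prove that this
exponent is optimal under SETH, first for an entire run and then for a
single polytope.

\subsection{A new implementation}\label{s-new}

We maintain the $r$-skeleton of $Q_i$ throughout the run. By
Lemma~\ref{l-cut}, the only obstacle to updating it is that we do not know
the $(r+1)$-faces. Each of these is the smallest face containing some pair
of $r$-faces. The following algorithm tests only a small proportion of
these pairs. We regard the empty set as a face of dimension $-1$.

\begin{algorithm}[Extending a skeleton]\label{a-peel}
The input is a projective polytope, given by its half-spaces and its
$r$-skeleton. Let $\cF$ be the set of all $r$-faces. While $\cF$ is
non-empty, do the following.
\begin{enumerate}[(a)]
\item Among the $(r-1)$-faces that lie in some member of $\cF$, select a
face $E$ that lies in the fewest.
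\item For each pair of members of $\cF$ that contain $E$, compute the rank
of the intersection of their tight sets. If the pair lies in a common
$(r+1)$-face, record that face.
\item Delete from $\cF$ all members that contain $E$.
\end{enumerate}
\end{algorithm}

For $r=0$ this applies the algebraic adjacency test to all pairs of
vertices. For $r=1$ it is in the spirit of the subgraph listing algorithms
of Chiba and Nishizeki \cite{cn}. Its analysis uses an elementary relative
of the Kruskal--Katona theorem; see Wegner \cite{wegner} for the extension
of that theorem to polyhedral complexes.

\begin{lemma}\label{l-kk}
Let $\cF$ be a non-empty set of $r$-faces of a polytope. Suppose that every
$(r-1)$-face of every member of $\cF$ lies in at least $D\geq1$ members of
$\cF$. Then $|\cF|\geq\binom{D+r}{r+1}$.
\end{lemma}

\begin{proof}
This is immediate if $r=0$ or $D=1$. Otherwise we use induction on $r+D$.
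Let $\mathbf{v}$ be a vertex of some member. The members containing
$\mathbf{v}$ correspond to $(r-1)$-faces of the vertex figure at
$\mathbf{v}$, which satisfy the hypothesis with the same $D$. There are at
least $\binom{D+r-1}{r}$ of these.

An $(r-1)$-face that misses $\mathbf{v}$ lies in at most one $r$-face that
contains $\mathbf{v}$. Since every member has an $(r-1)$-face that misses
$\mathbf{v}$, it follows that the members missing $\mathbf{v}$ form a
non-empty set, and that this set satisfies the hypothesis with $D-1$. So
there are at least $\binom{D+r-1}{r+1}$ of these. Adding the two bounds
gives the result.
\end{proof}

\begin{theorem}\label{t-upper}
Fix $r\geq0$. Given a projective polytope with $f$ faces of dimension $r$,
Algorithm~\ref{a-peel} finds all of its $(r+1)$-faces using at most
$\frac{r+1}{2}f^{\theta_r}$ rank computations in step~(b). Consequently,
for any number of objectives, a standard run of the outer approximation
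algorithm can be carried out in time $S_r^{\theta_r}L^{O(1)}$.
\end{theorem}

\begin{proof}
Let $G$ be an $(r+1)$-face, and consider the first iteration that deletes
an $r$-face of $G$. The selected face $E$ lies in $G$, and so it lies in
exactly two $r$-faces of $G$. Both of these are still in $\cF$, and so $G$
is recorded.

If an iteration deletes $D$ faces then $\binom{D+r}{r+1}\leq f$ by
Lemma~\ref{l-kk}, and hence $D\leq(r+1)f^{1/(r+1)}$. This iteration tests
at most $D^2/2$ pairs. The numbers $D$ sum to $f$, which gives the stated
bound.

To carry out Step~4 of the outer approximation algorithm, we first compute
the $(r-1)$-faces of each $r$-face of $Q_i$. Each of these is its
intersection with one bounding hyperplane, and linear programming finds the
tight set of such an intersection in time $L^{O(1)}$. We then run
Algorithm~\ref{a-peel}, using a dictionary of tight sets and a priority
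queue. Finally, for each face $G$ of dimension at most $r+1$, we compute
the tight sets of $G\cap H$ and $G\cap\partial H$. By Lemma~\ref{l-cut},
these include the entire $r$-skeleton of $Q_{i+1}$.

Steps~1 and~2 need one linear program for each vertex, plus one more. For
Step~3, linear programming duality describes the normalised supporting
half-spaces at $\mathbf{x}$ as a projection of an explicit polyhedron. The
lexicographically smallest of these defines a facet, and is found by
solving $O(p)$ linear programs. There are at most $L$ iterations, since
each one uses a new facet of $T^\leq$.
\end{proof}

The implementation of Step~4 makes no use of the run being standard. It
applies to any sequence of cuts in the double description method, provided
that $L$ includes the encoding length of these cuts.

\subsection{Running time}\label{s-time}

We now come to the main result. Since a program can have several standard
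runs, we take $S_r$ here to be the largest value over all of them. This
only makes the statement stronger.

\begin{theorem}\label{t-lower}
Assume SETH, and fix $r\geq0$, $\epsilon>0$ and $c\geq0$. Then there is an
integer $p$ such that no algorithm lists the efficient extreme outcomes of
every multiobjective linear program with $p$ objectives in time
$O(S_r^{\theta_r-\epsilon}L^c)$.
\end{theorem}

\begin{proof}
We may assume that $\epsilon\leq1/(r+1)$. Suppose that such an algorithm
exists for every $p$. Fix any $q\geq3$, and let $\kappa\geq q$ be a
constant to be chosen later.

Take an instance of $q$-SAT on $N$ Boolean variables. After adding fewer
than $k=(r+2)\kappa$ unused variables, we can split these into $k$ equal
blocks. Regard each block as one variable with $n=2^{N/k}$ values. For each
set of $q$ blocks, forbid the assignments that falsify some clause
contained in these blocks. Every clause is contained in some such set, so
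this constraint satisfaction problem has a solution if and only if the
formula is satisfiable.

Build the layered system of Definition~\ref{d-system}, and apply
Theorem~\ref{t-realise}. In time $\lesssim1$ we obtain a multiobjective
linear program with $L\lesssim1$, whose number of objectives depends only
on $q$, $r$ and $\kappa$. There are now two cases.
\begin{itemize}
\item If there is no solution then $S_r\lesssim n^{(r+1)\kappa}$, by
Theorems~\ref{t-no} and~\ref{t-realise}(i). By Lemma~\ref{l-sound}, no
point $\boldsymbol{\xi}(\mathbf{y})$ is a witness.
\item If there is a solution then $\boldsymbol{\xi}(\mathbf{y})$ is a
witness for some efficient extreme outcome $\mathbf{y}$, by
Theorems~\ref{t-yes} and~\ref{t-realise}(ii).
\end{itemize}
Run the supposed algorithm for the time that suffices in the first case. If
it does not finish, then the formula is satisfiable. If it does finish, we
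decide satisfiability by testing whether any of its outputs gives a
witness. Since $(r+1)\kappa\theta_r=k$ and $(r+1)\kappa\geq k/2$, the total
time is
\[
O\bigl(n^{(r+1)\kappa(\theta_r-\epsilon)+b}\bigr)
=O\bigl(n^{(1-\epsilon/2)k+b}\bigr),
\]
where $b$ depends only on $q$, $r$ and $c$. Choose $\kappa$ so that
$b\leq\epsilon k/4$. We have then solved $q$-SAT in time
$O(2^{(1-\epsilon/4)N})$. As $q$ was arbitrary, this contradicts SETH.
\end{proof}

\subsection{A single polytope}\label{s-single}

The difficulty of an entire run is already present in one step, and it
remains even if we allow time for writing down a large answer.

\begin{theorem}\label{t-single}
Assume SETH, and fix $r\geq0$, $\epsilon>0$ and $c\geq0$. For each task
below there is a fixed dimension $d$ in which that task is impossible. In
both tasks we are given a projective polytope $P\subseteq\oproj{d}$ with
its vertices, its facets and the incidences between them, and $L$ is the
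encoding length of the facets.
\begin{enumerate}[(i)]
\item Given also the $r$-skeleton of $P$, list the $(r+1)$-faces in time
$O(U^{\theta_r-\epsilon}L^c)$, where $U$ is the size of the
$(r+1)$-skeleton.
\item Given also a half-space $H$, whose encoding length is included in
$L$, list the vertices of $P\cap H$ in time $O(U^{2-\epsilon}L^c)$, where
$U$ is the total number of vertices of $P$ and $P\cap H$.
\end{enumerate}
\end{theorem}

\begin{proof}
We repeat the reduction of Theorem~\ref{t-lower}, but now we take $P$ to be
the projective polytope whose cone is $K$. We find its facets by discarding
redundant inequalities, and its vertices by Lemma~\ref{l-list}. Examining
all sets of at most $r+1$ vertices gives the $r$-skeleton in time
$\lesssim n^{(r+1)\kappa}$. Again we may assume that
$\epsilon\leq1/(r+1)$, so this fits within the earlier time bound.

For (i), if there is no solution then $U\lesssim n^{(r+1)\kappa}$ by
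Theorem~\ref{t-no}, and there are no witnesses. If there is a solution,
then Theorem~\ref{t-yes} gives an $(r+1)$-face of $P$ whose relative
interior consists of witnesses. So it suffices to test one relative
interior point of each face in the output.

For (ii), take $r=0$ and $H=\{\lambda_1\geq\lambda_2\}$. If there is no
solution then $U\lesssim n^\kappa$ by Theorem~\ref{t-no} and
Lemma~\ref{l-cut}. If there is a solution, then the witness
$\mathbf{v}_1+\mathbf{v}_2$ of Theorem~\ref{t-yes} is a vertex of
$P\cap H$.

In both cases we impose a time limit and choose $\kappa$ exactly as before.
\end{proof}

\section{Conclusions}\label{s-conc}

Under SETH, and up to polynomial factors in the encoding length of the
program and its facets, the cost of a standard run of the outer
approximation algorithm has exponent exactly $1+1/(r+1)$ in the size of the
largest intermediate $r$-skeleton. In particular, the cubic estimate of
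Burton and Ozlen can be lowered to a quadratic one and no further. This
supports their strategy of attacking the number of vertices directly.

The results also show that it is worth carrying faces from one cut to the
next. If the polytopes have at most $E$ edges, then
Theorem~\ref{t-upper} updates the graph with exponent $3/2$ in $E$. By
Theorem~\ref{t-single} with $r=0$, recomputing the graph from the vertices
and facets needs exponent $2$ under SETH.

The lower bounds have some limitations. They are conditional, and the
number of objectives that they require grows as $\epsilon$ shrinks and $c$
grows. Some growth is unavoidable, since $S_r\leq L^{O(p)}$, but we obtain
no information about small cases such as $p=4$. Theorem~\ref{t-lower}
applies to every algorithm, but it measures size along standard runs. Other
rules for selecting vertices might pass through larger polytopes on our
examples, and for those rules we have only the single-step bounds of
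Theorem~\ref{t-single}. Finally, none of our upper bounds controls the
intermediate polytopes in terms of the final output.

It would be interesting to know the best exponents for each small number of
objectives, and whether there are programs that are equally hard relative
to every rule for selecting vertices and cuts.

\small
\begin{thebibliography}{99}

\bibitem{abs}
D.~Avis, D.~Bremner and R.~Seidel, \emph{How good are convex hull
algorithms?}, Comput. Geom. \textbf{7} (1997), 265--301.

\bibitem{benson}
H.~P. Benson, \emph{An outer approximation algorithm for generating all
efficient extreme points in the outcome set of a multiple objective linear
programming problem}, J. Global Optim. \textbf{13} (1998), 1--24.

\bibitem{bm}
F.~B\"okler and P.~Mutzel, \emph{Output-sensitive algorithms for
enumerating the extreme nondominated points of multiobjective combinatorial
optimization problems}, Algorithms -- ESA 2015, Lecture Notes in Comput.
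Sci., vol.~9294, Springer, 2015, pp.~288--299.

\bibitem{bremner}
D.~Bremner, \emph{Incremental convex hull algorithms are not output
sensitive}, Discrete Comput. Geom. \textbf{21} (1999), 57--68.

\bibitem{burton}
B.~A. Burton, \emph{Complementary vertices and adjacency testing in
polytopes}, arXiv:1202.4045, 2012.

\bibitem{bo}
B.~A. Burton and M.~Ozlen, \emph{Projective geometry and the outer
approximation algorithm for multiobjective linear programming},
arXiv:1006.3085, 2010.

\bibitem{chj}
P.-C. Chen, P.~Hansen and B.~Jaumard, \emph{On-line and off-line vertex
enumeration by adjacency lists}, Oper. Res. Lett. \textbf{10} (1991),
403--409.

\bibitem{cn}
N.~Chiba and T.~Nishizeki, \emph{Arboricity and subgraph listing
algorithms}, SIAM J. Comput. \textbf{14} (1985), 210--223.

\bibitem{fp}
K.~Fukuda and A.~Prodon, \emph{Double description method revisited},
Combinatorics and Computer Science, Lecture Notes in Comput. Sci.,
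vol.~1120, Springer, 1996, pp.~91--111.

\bibitem{ip}
R.~Impagliazzo and R.~Paturi, \emph{On the complexity of $k$-SAT},
J. Comput. System Sci. \textbf{62} (2001), 367--375.

\bibitem{kbbeg}
L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni and V.~Gurvich,
\emph{Generating all vertices of a polyhedron is hard}, Discrete Comput.
Geom. \textbf{39} (2008), 174--190.

\bibitem{motzkin}
T.~S. Motzkin, H.~Raiffa, G.~L. Thompson and R.~M. Thrall, \emph{The double
description method}, Contributions to the Theory of Games, vol.~II,
Princeton University Press, 1953, pp.~51--73.

\bibitem{ts}
M.~Terzer and J.~Stelling, \emph{Large-scale computation of elementary flux
modes with bit pattern trees}, Bioinformatics \textbf{24} (2008),
2229--2235.

\bibitem{wegner}
G.~Wegner, \emph{Kruskal--Katona's theorem in generalized complexes},
Finite and Infinite Sets, Colloq. Math. Soc. J\'anos Bolyai, vol.~37,
North-Holland, 1984.

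\bibitem{ziegler}
G.~M. Ziegler, \emph{Lectures on polytopes}, Graduate Texts in Mathematics,
vol.~152, Springer, 1995.

\end{thebibliography}

\end{document}
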